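\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{The Capacity of a Class of Multihop Linear Deterministic Networks with Disturbing Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Shannon capacity of a class of linear deterministic relay networks with disturbing nodes. The network is a chain of any number of stages, and each stage has arbitrary topology and arbitrary channel matrices. Consecutive stages meet in a layer of relays that hears its own independent disturbing node. Each such layer has either two relays, or any number of relays with nested outgoing signal spaces. For this class the capacity is a minimum over trees of cuts. The converse holds for all codes, and linear codes approach it with zero error. The cut-set bound exceeds the capacity by a factor of at most two, and this factor is best possible. The diamond network with any number of relays and arbitrary gains is a special case. We also show that linear codes can be strictly suboptimal when a single layer has three relays that are not nested.
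\end{abstract}

\section{Introduction}

The linear deterministic model of Avestimehr, Diggavi and Tse \cite{adt} is one of the few models in which the capacity of every relay network is known. The capacity equals the minimum rank of a cut, and in layered networks an optimal linear code can be found efficiently \cite{af,giz,ys}. Much less is known when some relays also hear an outside transmitter whose signal is unknown to all nodes.

Tabatabaei Yazdi and Aref \cite{ya} studied a diamond network with two relays and a disturbing node that reaches both relays with the same gain. They found the best rate of single-use linear schemes in six ranges of the gains. Mohajer and Diggavi \cite{md} solved the deterministic diamond network with an adversarial jammer and approximated the capacity of its Gaussian counterpart. Sanderovich, Peleg and Shamai \cite{sps} considered two Gaussian relays that hear a common interferer and have separate digital links to the destination. They found the scaling law of the capacity with a ``modulo bound'' that can be tighter than the cut-set bound. Recent schemes for this kind of channel appear in \cite{gdy}. In all of these networks there is one disturbed layer, which hears the source directly and is heard directly by the destination.

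In this paper we allow any number of disturbed layers, with arbitrary linear deterministic networks before, between and after them. We make three assumptions. No link bypasses a disturbed layer or leads back across it. Different layers are disturbed independently. Each disturbed layer either has two relays or has nested outgoing signal spaces. Under these assumptions we find the exact capacity, with no restriction on the codes (Theorem~\ref{thm:main}). A cut must be replaced by a tree of cuts, which may branch at every pair of disturbed relays. Trees without branching give the cut-set bound, and the simplest branching gives a deterministic analogue of the bound in \cite{sps}. In long networks, arbitrarily many branchings are needed. We also show that the theorem does not extend to general layers of three relays (Theorem~\ref{thm:three}).

Our code cancels the disturbance by adding linear functions computed at different relays, as in \cite{km} and in the interference neutralization of \cite{mdft}. It is designed backwards from the destination, in the spirit of linear reciprocity \cite{rpv}. The main step of the converse is an inequality that carries two cuts through a stage at once (Lemma~\ref{lem:two}). Its proof is related to dependence balance \cite{hw} and to the auxiliary variable method of \cite{ga}.

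Section II defines the networks and states the capacity formula. Section III proves the upper bound, constructs the matching code, and then treats particular networks.

\section{Problem Setting}

We recall the deterministic model and then add the disturbing nodes.

\subsection{Deterministic model}

Fix a finite field $\F$. Rates and entropies are measured in symbols of $\F$. At time $t$, node $v$ sends a vector $x_v(t)$ over $\F$ and receives
\[
y_v(t)=\sum_u H_{vu}\,x_u(t),
\]
where the $H_{vu}$ are arbitrary known matrices. The \emph{shift model} of \cite{adt,ya} is the case $\F=\F_2$, $H_{vu}=Q^{q-g}$. Here $Q$ is the $q\times q$ down-shift matrix and $g\in\{0,\dots,q\}$ is the gain of the link. For a set $T$ of nodes, $x_T$ and $y_T$ are the stacked signals. A superscript $n$ collects the times $1,\dots,n$.

In a code of length $n$, the source $S$ sends a function of a uniform message $W$. Each relay sends an arbitrary function of its past received signals, and the destination $D$ estimates $W$ from $y_D^n$. The capacity $C$ is the supremum of the rates achievable with vanishing error probability. A code is \emph{linear} if the source and relay maps are $\F$-linear. We use the following result for networks without disturbance.

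\begin{fact}[\cite{af,giz,ys}]\label{fact:flow}
Suppose the nodes are arranged in levels, with links only from each level to the next. For one source and one sink there is a single-use linear code whose end-to-end matrix has rank equal to the minimum rank of a cut between them.
\end{fact}

\subsection{Chain network with disturbing nodes}

A \emph{chain network} consists of \emph{layers}
\[
\cN_0=\{S\},\quad \cN_1,\ \dots,\ \cN_{L-1},\quad \cN_L=\{D\},
\]
sets $V_1,\dots,V_L$ of \emph{interior} relays, and disturbing nodes $M_1,\dots,M_L$. All these sets are disjoint, and the $V_\ell$ may be empty. \emph{Stage} $\ell$ consists of arbitrary links from $\cN_{\ell-1}\cup V_\ell$ to $V_\ell\cup\cN_\ell$. Cycles within $V_\ell$ are allowed. Node $M_\ell$ sends a vector $z_\ell$ of any dimension, which reaches the nodes of $\cN_\ell$ through arbitrary, possibly zero, matrices. There are no other links. The vectors $z_\ell(t)$ are uniform and independent of each other and of $W$.

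Let $H_u$ be the matrix obtained by stacking $H_{vu}$ over all receivers $v$. We consider two kinds of layers.
\begin{itemize}
\item A \emph{pair} is any layer $\{A,B\}$ of two nodes.
\item A layer is \emph{nested} if its nodes can be numbered $1,\dots,N$ so that $\range(H_1)\supseteq\dots\supseteq\range(H_N)$.
\end{itemize}
A layer with one node is nested. In the shift model, so is every layer that is heard by only one node. If a layer is of both kinds, we fix either description.

For $\ell\ge1$ and $T\subseteq\cN_\ell$, write $y_T=s_T+J_Tz_\ell$, where $s_T$ is the contribution of stage $\ell$. Let the rows of $\Lambda_T$ be a basis of the left null space of $J_T$. The \emph{clean part} of $y_T$ is
\[
K_T=\Lambda_Ty_T=\Lambda_Ts_T .
\]
It is a linear function of the signals sent by $\cN_{\ell-1}\cup V_\ell$. For a pair we also put
\[
K_*=(K_{\{A\}},K_{\{B\}}).
\]
Thus $K_*$ is what the two relays can clean separately, while $K_{\{A,B\}}$ is what they could clean together.

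If $\cN_\ell$ is nested, let $\cT_\ell$ consist of the sets $\{1,\dots,k\}$, $0\le k\le N$, and let $\cI_\ell=\cT_\ell$. If $\cN_\ell$ is a pair, let $\cT_\ell$ consist of its four subsets, and let $\cI_\ell=\cT_\ell\cup\{*\}$. We call the elements of $\cI_\ell$ \emph{labels}. They are ordered by inclusion together with
\[
\{A\}\preceq *,\qquad \{B\}\preceq *,\qquad *\preceq\{A,B\}.
\]
If $j\preceq i$, then $K_j$ is a linear function of $K_i$. The only incomparable labels are $\{A\}$ and $\{B\}$ in a pair.

For $T\in\cT_{\ell-1}$ and $i\in\cI_\ell$, a \emph{cut} is a set $\Gamma$ with $T\subseteq\Gamma\subseteq T\cup V_\ell$. It plays the role of the destination side, and we put $\Gamma^c=(\cN_{\ell-1}\cup V_\ell)\setminus\Gamma$. The value of the cut is the rank of the matrix from $x_{\Gamma^c}$ to $(y_{\Gamma\cap V_\ell},K_i)$. Let $c_\ell(T,i)$ be the least value of a cut. This is the ordinary minimum cut of stage $\ell$ between $\cN_{\ell-1}\setminus T$ and a receiver that observes $K_i$. It is nondecreasing in $i$, and $c_\ell(T,\emptyset)=0$.

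Given $R\ge0$, define \emph{demands} by $d_L(\emptyset)=0$, $d_L(\{D\})=R$, and
\begin{align}
d_{\ell-1}(T)&=\max_{i\in\cI_\ell}\,\bigl[d_\ell(i)-c_\ell(T,i)\bigr],\quad T\in\cT_{\ell-1},\label{eq:rec1}\\
d_{\ell-1}(*)&=d_{\ell-1}(\{A\})+d_{\ell-1}(\{B\}),\label{eq:rec2}
\end{align}
where \eqref{eq:rec2} applies if $\cN_{\ell-1}$ is a pair. All demands are nonnegative, and $d_{\ell-1}(\emptyset)\ge d_\ell(\emptyset)$.

Expanding the recursion leads to \emph{cut trees}. The root of a cut tree is marked $(0,\emptyset)$. A vertex $(\ell-1,T)$ with $\ell\le L$ and $T\in\cT_{\ell-1}$ has one child $(\ell,i)$, joined to it by an edge of weight $c_\ell(T,i)$. A vertex $(\ell,*)$ has the two children $(\ell,\{A\})$ and $(\ell,\{B\})$, joined by edges of weight zero. Let $w(\tau)$ be the total weight of a tree $\tau$, and let $k(\tau)$ be the number of its leaves marked $(L,\{D\})$. Then $d_0(\emptyset)=\max_\tau[k(\tau)R-w(\tau)]$, and therefore
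\begin{equation}
C^*:=\min_{\tau:\,k(\tau)\ge1}\frac{w(\tau)}{k(\tau)}=\max\{R: d_0(\emptyset)=0\}.\label{eq:cstar}
\end{equation}

\begin{thm}\label{thm:main}
If every layer of a chain network is a pair or is nested, then $C=C^*$. Every rate below $C^*$ is achieved by a linear code that makes no error for any choice of the disturbing signals.
\end{thm}

In particular, the capacity is the same if the disturbing nodes are adversaries who know the message.

\section{Capacity of the Network}

In the first two subsections, every layer is a pair or is nested.

\subsection{Upper bound}

Fix any code of length $n$, and use the convention $y_S^n=W$. Private randomness at the nodes can be fixed without increasing the error probability, so we need not consider it. Call a random variable \emph{$\ell$-admissible} if it is a function of $(W,z_1^n,\dots,z_{\ell-1}^n)$. All signals sent in stage $\ell$ are $\ell$-admissible, and hence so is $K_i^n$ for $i\in\cI_\ell$. We need two lemmas.

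\begin{lem}\label{lem:one}
(a) If $T\in\cT_\ell$ and $E$ is $\ell$-admissible, then
\[
I(W;E,y_T^n)=I(W;E,K_T^n).
\]
(b) If $T\in\cT_{\ell-1}$ and $i\in\cI_\ell$, then for every random variable $E$,
\[
I(W;E,K_i^n)\le I(W;E,y_T^n)+n\,c_\ell(T,i).
\]
\end{lem}

\begin{proof}
(a) Given $(W,z_1^n,\dots,z_{\ell-1}^n)$, the vector $y_T^n$ is uniform on a coset of $\range(J_T)^n$, and $K_T^n$ determines this coset. So $(W,E)$, $K_T^n$, $y_T^n$ is a Markov chain. Also $K_T^n$ is a function of $y_T^n$.

(b) Take a minimum cut $\Gamma$. Let $\xi_t$ be the contribution of $x_{\Gamma^c}(t)$ to $(y_{\Gamma\cap V_\ell}(t),K_i(t))$, so that $H(\xi^n)\le n\,c_\ell(T,i)$. By induction on $t$, the pair $(y_T^n,\xi^n)$ determines $x_\Gamma(t)$, $y_{\Gamma\cap V_\ell}(t)$ and $K_i(t)$.
\end{proof}

For a pair $\cN_\ell=\{A,B\}$ define
\[
\Psi_\ell(E)=I(W;E,y_A^n)+I(W;E,y_B^n)-I(W;E).
\]
The variable $E$ allows information about $W$ that both relays possess to be counted only once. The next lemma shows that this saving survives an arbitrary stage.

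\begin{lem}\label{lem:two}
Let $\cN_{\ell-1}=\{A,B\}$ be a pair, and let $i,j\in\cI_\ell$ be comparable. Put $\rho_A=c_\ell(\{A\},i)$ and $\rho_B=c_\ell(\{B\},j)$. Then for every random variable $E$,
\[
I(W;K_i^n)+I(W;K_j^n)\le\Psi_{\ell-1}(E)+n(\rho_A+\rho_B).
\]
\end{lem}

\begin{proof}
By symmetry assume $j\preceq i$. Let $\Gamma_A$ and $\Gamma_B$ be cuts attaining $\rho_A$ and $\rho_B$, and let $\Gamma_0=\Gamma_A\cap\Gamma_B\subseteq V_\ell$. Put
\begin{align*}
a_t&=(y_{\Gamma_A\cap V_\ell}(t),K_i(t)), & \cA_t&=(E,y_A^n,a^t),\\
b_t&=(y_{\Gamma_B\cap V_\ell}(t),K_j(t)), & \cB_t&=(E,y_B^n,b^t),\\
p_t&=(y_{\Gamma_0}(t),K_j(t)), & \cP_t&=(E,p^t).
\end{align*}
The vector $p_t$ is a linear function of $a_t$, and also of $b_t$. The inputs $x_{\Gamma_A}(t)$, $x_{\Gamma_B}(t)$ and $x_{\Gamma_0}(t)$ are determined by $\cA_{t-1}$, $\cB_{t-1}$ and $p^{t-1}$, respectively. Consider
\[
\Phi_t=I(W;\cA_t)+I(W;\cB_t)-I(W;\cP_t)+I(W;p^t).
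\]
We have $\Phi_0=\Psi_{\ell-1}(E)$. Since $\cB_n$ determines $\cP_n$, we also have $\Phi_n\ge I(W;K_i^n)+I(W;K_j^n)$. It remains to show that
\begin{align*}
\Phi_t-\Phi_{t-1}={}&I(W;a_t|\cA_{t-1})+I(W;b_t|\cB_{t-1})\\
&+I(W;p_t|p^{t-1})-I(W;p_t|\cP_{t-1})
\end{align*}
is at most $\rho_A+\rho_B$.

Let $\cS_A$ be the range of the matrix from $x_{\Gamma_A^c}(t)$ to $p_t$, and let $\pi_A$ be the coset $p_t+\cS_A$. Define $\cS_B$ and $\pi_B$ in the same way. Write $H'$ for entropy conditioned on $\cP_{t-1}$.

The coset $\pi_A$ is a function of $x_{\Gamma_A}(t)$, so $\cA_{t-1}$ determines both $\pi_A$ and $\cP_{t-1}$. Given $\cA_{t-1}$, the vector $a_t$ lies in a known coset of a space of dimension $\rho_A$, and the map $a_t\mapsto p_t$ sends this space onto $\cS_A$. Hence
\begin{align}
I(W;a_t|\cA_{t-1})&\le H(p_t|\cA_{t-1})+H(a_t|p_t,\cA_{t-1})\nonumber\\
&\le H'(p_t|\pi_A)+\rho_A-\dim\cS_A.\label{eq:stepA}
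\end{align}
In the same way,
\begin{equation}
I(W;b_t|\cB_{t-1})\le H'(p_t|\pi_B)+\rho_B-\dim\cS_B.\label{eq:stepB}
\end{equation}
Since $\Gamma_0^c=\Gamma_A^c\cup\Gamma_B^c$, the past $p^{t-1}$ confines $p_t$ to a coset of $\cS_A+\cS_B$. Moreover $H(p_t|W,\cP_{t-1})\le H(p_t|W,p^{t-1})$. Therefore
\begin{multline}
I(W;p_t|p^{t-1})-I(W;p_t|\cP_{t-1})\\
\le\dim(\cS_A+\cS_B)-H'(p_t).\label{eq:stepP}
\end{multline}
Finally, $\pi_A$ and $\pi_B$ are functions of $p_t$, and together they determine $p_t$ modulo $\cS_A\cap\cS_B$. Thus
\begin{align}
&H'(p_t|\pi_A)+H'(p_t|\pi_B)-H'(p_t)\nonumber\\
&\qquad=H'(p_t)-H'(\pi_A)-H'(\pi_B)\nonumber\\
&\qquad\le H'(p_t|\pi_A,\pi_B)\le\dim(\cS_A\cap\cS_B).\label{eq:stepI}
\end{align}
Add \eqref{eq:stepA}, \eqref{eq:stepB} and \eqref{eq:stepP}, and apply \eqref{eq:stepI}. The four dimensions cancel, leaving $\rho_A+\rho_B$.
\end{proof}

\begin{proof}[Proof that $C\le C^*$]
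For $T\in\cT_\ell$ let $f_\ell(T)=I(W;y_T^n)$. For a pair, let $f_\ell(*)$ be the minimum of $\Psi_\ell(E)$ over $\ell$-admissible $E$. The minimum exists because the probability space is finite. Lemma~\ref{lem:one}(a) gives $\Psi_\ell(K_*^n)=I(W;K_*^n)$ and $f_\ell(T)=I(W;K_T^n)$. Hence
\begin{equation}
f_\ell(i)\le I(W;K_i^n)\quad\text{for all }i\in\cI_\ell,\ \ell\ge1.\label{eq:fK}
\end{equation}
Compute the demands at $R=I(W;y_D^n)/n$. We show by backward induction that $f_\ell(i)\ge n\,d_\ell(i)$ for every label $i$. For $\ell=L$ this holds with equality. Assume it for $\ell$.

For $T\in\cT_{\ell-1}$, Lemma~\ref{lem:one}(b) and \eqref{eq:fK} give
\[
f_{\ell-1}(T)\ge f_\ell(i)-n\,c_\ell(T,i)
\]
for every $i$. So $f_{\ell-1}(T)\ge n\,d_{\ell-1}(T)$.

Now let $\cN_{\ell-1}=\{A,B\}$ be a pair, and let $E$ attain $f_{\ell-1}(*)$. Let $i$ and $j$ attain the maximum in \eqref{eq:rec1} for $T=\{A\}$ and $T=\{B\}$, respectively. With $\rho_A=c_\ell(\{A\},i)$ and $\rho_B=c_\ell(\{B\},j)$, we must show
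\begin{equation}
n\,d_\ell(i)+n\,d_\ell(j)\le\Psi_{\ell-1}(E)+n(\rho_A+\rho_B).\label{eq:goal}
\end{equation}
If $i$ and $j$ are comparable, this follows from the induction hypothesis, \eqref{eq:fK} and Lemma~\ref{lem:two}. Otherwise $\cN_\ell$ is a pair, and $i,j$ are its two singletons. Since $E$ is also $\ell$-admissible,
\begin{align*}
n\,d_\ell(i)+n\,d_\ell(j)&=n\,d_\ell(*)\le f_\ell(*)\le\Psi_\ell(E),\\
\Psi_\ell(E)&=I(W;E,K_i^n)+I(W;E,K_j^n)\\
&\quad-I(W;E),
\end{align*}
where the last equality is Lemma~\ref{lem:one}(a). Apply Lemma~\ref{lem:one}(b) to the first term with $T=\{A\}$ and to the second with $T=\{B\}$. This gives \eqref{eq:goal} and completes the induction.

At $\ell=0$ we obtain $n\,d_0(\emptyset)\le f_0(\emptyset)=0$. By \eqref{eq:cstar}, every code satisfies $I(W;y_D^n)\le nC^*$. Fano's inequality gives $C\le C^*$.
\end{proof}

\subsection{Coding scheme}

We use the defect form of Rado's theorem on independent transversals.

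\begin{fact}[\cite{rado,welsh}]\label{fact:rado}
Let $P_1,\dots,P_R$ be subspaces of a vector space. The largest rank of a family of vectors with one vector from each $P_k$ is
\[
\min_{J\subseteq\{1,\dots,R\}}\Bigl[R-|J|+\dim\sum_{k\in J}P_k\Bigr].
\]
\end{fact}

We may code over any finite extension $\F'$ of $\F$. Indeed, $[\F':\F]$ uses of the network form one use over $\F'$ with the same matrices, and $\F'$-linear maps are $\F$-linear. As in \cite{kmed}, we use the fact that finitely many nonzero polynomials can be made simultaneously nonzero over every sufficiently large $\F'$. We first treat networks without interior relays.

\begin{lem}\label{lem:code}
Suppose that all $V_\ell$ are empty, and let $R\le C^*$ be a nonnegative integer. Over every sufficiently large $\F'$ there is a linear code that uses each stage once and delivers $R$ symbols of $\F'$, whatever the disturbing signals are.
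\end{lem}

\begin{proof}
Regard the output $\hat w\in(\F')^R$ of the decoder as the transmitted signal $x_D$. We choose maps $x_v=G_vy_v$ from the last layer backwards. When the maps of the layers after $\cN_\ell$ have been chosen, we require matrices $F_v$ with the following properties, where $U_v=\range(F_v)$.
\begin{enumerate}
\item[(i)] $\hat w=\sum_{v\in\cN_\ell}F_vx_v$ for all values of $z_{\ell+1},\dots,z_L$.
\item[(ii)] $\dim\sum_{v\in\cN_\ell\setminus T}U_v\ge R-d_\ell(T)$ for all $T\in\cT_\ell$.
\item[(iii)] If $\cN_\ell$ is nested, then $U_1\supseteq U_2\supseteq\cdots$.
\end{enumerate}
For $\ell=L$ take $F_D$ to be the identity. Assume (i)--(iii) for some $\ell\ge1$. Since $d_\ell(\emptyset)\le d_0(\emptyset)=0$, the spaces $U_v$ span $(\F')^R$.

We first choose a basis $e_1,\dots,e_R$ of $(\F')^R$ and nonempty \emph{types} $T_1,\dots,T_R\in\cT_\ell$ such that $e_k\in U_v$ for all $v\in T_k$, and
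\begin{equation}
|\{k:T_k\preceq i\}|\le d_\ell(i)\quad\text{for all }i\in\cI_\ell.\label{eq:count}
\end{equation}
For a nested layer, take a basis adapted to the chain in (iii), with $U_{N+1}=\{0\}$. Give type $\{1,\dots,j\}$ to the basis vectors in $U_j\setminus U_{j+1}$. The count for $i=\{1,\dots,j\}$ is $R-\dim U_{j+1}$, so (ii) gives \eqref{eq:count}.

For a pair, take a basis of $U_A\cap U_B$ and give its vectors type $\{A,B\}$. Extend it to $U_A$ by vectors of type $\{A\}$, and to $U_B$ by vectors of type $\{B\}$. There are $R-\dim U_B\le d_\ell(\{A\})$ vectors of type $\{A\}$, and likewise at most $d_\ell(\{B\})$ of type $\{B\}$. Adding these bounds gives \eqref{eq:count} for $i=*$. For $i=\{A,B\}$ it follows from (ii) with $T=\cN_\ell$.

Let $\theta_k$ be any row vector of the same length as $K_{T_k}$. In the expression $\sum_ke_k\theta_k\Lambda_{T_k}y_{T_k}$, the coefficient matrix of $y_v$ has all its columns in $U_v$. It therefore equals $F_vG_v$ for some $G_v$. With these relay maps,
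\[
\hat w=\sum_{k=1}^Re_k\,\theta_kK_{T_k}=:\sum_{u\in\cN_{\ell-1}}F_ux_u .
\]
This does not involve $z_\ell$, so (i) holds for $\ell-1$. Each $F_u$ is one common matrix times $H_u$, so (iii) holds as well.

It remains to choose the $\theta_k$ so that (ii) holds. Fix $T\in\cT_{\ell-1}$, and let $P_k$ be the row space of the matrix from $x_{\cN_{\ell-1}\setminus T}$ to $K_{T_k}$. In the basis $(e_k)$, row $k$ of $[F_u]_{u\notin T}$ ranges over $P_k$ as $\theta_k$ varies. Given $J\subseteq\{1,\dots,R\}$, let $i$ be the least label with $T_k\preceq i$ for all $k\in J$. There are three possibilities: $J$ is empty and $i=\emptyset$; or $i$ is the largest of these types; or the types that occur are exactly $\{A\}$ and $\{B\}$, and $i=*$. In each case $\sum_{k\in J}P_k$ is the row space of the matrix from $x_{\cN_{\ell-1}\setminus T}$ to $K_i$. Since $V_\ell$ is empty, its dimension is $c_\ell(T,i)$. By \eqref{eq:count} and \eqref{eq:rec1},
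\begin{align*}
R-|J|+\dim\sum_{k\in J}P_k&\ge R-d_\ell(i)+c_\ell(T,i)\\
&\ge R-d_{\ell-1}(T).
\end{align*}
By Fact~\ref{fact:rado}, some choice of the $\theta_k$ satisfies (ii) for this $T$. So a minor that guarantees (ii) is a nonzero polynomial in the entries of the $\theta_k$, of degree at most one in each entry. If $|\F'|>|\cT_{\ell-1}|$, the product of these minors over all $T$ is nonzero at some point. This gives (ii) for all $T$ at once.

At $\ell=0$, property (ii) says that $F_S$ has rank $R$. To send $w$, the source chooses $x_S$ linearly in $w$ with $F_Sx_S=w$.
\end{proof}

The next lemma removes the interior relays, using the time unfolding of \cite{adt}.

\begin{lem}\label{lem:unfold}
Let $n>|V_\ell|$. Over every sufficiently large $\F'$ there are causal linear maps for the relays in $V_\ell$ such that, for all $T\in\cT_{\ell-1}$ and $i\in\cI_\ell$, the resulting matrix from $x^n_{\cN_{\ell-1}\setminus T}$ to $K_i^n$ has rank at least $(n-|V_\ell|)\,c_\ell(T,i)$.
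\end{lem}

\begin{proof}
The entries of these matrices are polynomials in the coefficients of the relay maps. So it suffices to treat one pair $(T,i)$ at a time. Put $c=c_\ell(T,i)$. Silence $T$, merge $\cN_{\ell-1}\setminus T$ into one source, and introduce a sink that observes $K_i$. Take copies $0,\dots,n$ of the source, the sink and $V_\ell$. Connect copy $t-1$ to copy $t$ through the channel matrices. Also join each node to its next copy by a separate noiseless memory link of dimension greater than $nc$.

Consider a cut between copy $0$ of the source and copy $n$ of the sink. If a memory link crosses it, its rank exceeds $nc$. Otherwise the source side of the cut is nondecreasing in $t$, always contains the source, and never contains the sink. It is therefore the same in copies $t-1$ and $t$ for at least $n-|V_\ell|$ values of $t$. Each such $t$ contributes at least $c$ to the rank of the cut. Fact~\ref{fact:flow} gives a linear code of rank at least $(n-|V_\ell|)c$ on the unfolded network. Its interior maps are causal maps for $V_\ell$, and its end-to-end matrix factors through the matrix in the statement.
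\end{proof}

\begin{proof}[Proof that $C\ge C^*$]
Let $\nu=\max_\ell|V_\ell|$ and $n>\nu$. Fix the maps of Lemma~\ref{lem:unfold} in every stage. A block of $n$ uses is now one use of a chain network without interior relays, whose clean parts are the $K_i^n$. Nested layers remain nested, because the new outgoing matrix of a node $u$ is one common matrix times $I_n\otimes H_u$. Each minimum cut is at least $n-\nu$ times the original one. By \eqref{eq:cstar} and Lemma~\ref{lem:code}, a block delivers $\lfloor(n-\nu)C^*\rfloor$ symbols without error.

The stages operate in a pipeline, so $b$ messages take $b+L-1$ blocks. Letting $b$ and $n$ grow proves Theorem~\ref{thm:main}.
\end{proof}

\subsection{Particular networks}

Let $\overline C$ be the least weight of a cut tree with $k(\tau)=1$ and no label $*$. For the networks of Theorem~\ref{thm:main} this is the usual cut-set bound. Indeed, independent uniform inputs maximize every cut, and the value of a cut is a sum over the stages. In a nested layer, a relay that comes after a source-side relay can be moved to the source side without increasing the value.

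\subsubsection{Diamond network with $N$ relays}

In the shift model, let relay $i$ hear the source with gain $n_i$ and the disturbing node with gain $m_i$. Let it reach the undisturbed destination with gain $r_i$, where $r_1\ge\dots\ge r_N$. Put $r_{N+1}=0$.

\begin{cor}\label{cor:diamond}
This network has capacity
\[
C=\min_{0\le k\le N}(\kappa_k+r_{k+1}),
\]
where $\kappa_0=0$ and $\kappa_k=\mu_k-\max_{i\le k}m_i$. Here $\mu_k$ is the largest of the numbers $n_i$ and $m_i$ with $i\le k$, and of the numbers $n_i+m_j$ with $i,j\le k$ and $n_i-m_i\ne n_j-m_j$.
\end{cor}

\begin{proof}
The relay layer is nested, and $c_2(\{1,\dots,k\},\{D\})=r_{k+1}$. The value $c_1(\emptyset,\{1,\dots,k\})$ is the rank of the matrix from $(x_S,z_1)$ to the first $k$ relays, minus the rank $\max_{i\le k}m_i$ of the matrix from $z_1$ alone. We show that the former rank is $\mu_k$.

Identify $Q$ with multiplication by $X$ on $\F[[X]]/(X^q)$. Over $\F[[X]]$, the matrix with rows $(X^{q-n_i},X^{q-m_i})$ has Smith exponents $\epsilon_1\le\epsilon_2\le\infty$. Here $\epsilon_1\le q$ is the least valuation of an entry, and $\epsilon_1+\epsilon_2$ is the least valuation of a $2\times2$ minor. The rank over $\F$ is thus $\max(q-\epsilon_1,2q-\epsilon_1-\epsilon_2)$. The minor of rows $i,j$ is $X^{2q-n_i-m_j}-X^{2q-n_j-m_i}$, which vanishes exactly when $n_i-m_i=n_j-m_j$. So the rank is $\mu_k$.
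\end{proof}

For $N=2$ and $m_1=m_2=m$ this becomes
\[
C=\min\{r_1,\ (n_1-m)^++r_2,\ \kappa_2\},
\]
with $\kappa_2=\max(n_1,n_2)$ if $n_1\ne n_2$, and $\kappa_2=(n_1-m)^+$ otherwise. This expression contains the six cases of \cite{ya}.

\subsubsection{One pair between two arbitrary networks}

Let $L=2$ and $\cN_1=\{A,B\}$. Let $\alpha,\beta,\gamma,\delta$ be the values of $c_1(\emptyset,i)$ for $i=\{A\},\{B\},*,\{A,B\}$. Let $c_A,c_B,c_{AB}$ be the values of $c_2(T,\{D\})$ for $T=\{B\},\{A\},\emptyset$. These are the minimum cuts to $D$ from $A$, from $B$, and from both.

\begin{cor}\label{cor:pair}
This network has capacity
\[
C=\min\Bigl\{\delta,\ c_{AB},\ \alpha+c_B,\ \beta+c_A,\ \frac{\gamma+c_A+c_B}{2}\Bigr\}.
\]
\end{cor}

\begin{proof}
The trees without $*$ give the first four terms, and the tree with $k(\tau)=2$ gives the last. The other two trees with $k(\tau)=1$ give $\gamma+c_A$ and $\gamma+c_B$. They are redundant because $\gamma\ge\max(\alpha,\beta)$.
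\end{proof}

The last term is the analogue of the modulo bound in \cite{sps}. It matters even in the shift model with the first hop of \cite{ya}. Take $q=3$, source gains $3$ and $2$, and disturbing gain $1$, so that $(\alpha,\beta,\gamma,\delta)=(2,1,2,3)$. Let $A$ reach an interior relay $A'$ with gain $2$, and let $B$ reach an interior relay $B'$ with gain $1$. Let $A'$ and $B'$ reach $D$ with gains $3$ and $1$. Then $(c_A,c_B,c_{AB})=(2,1,3)$. Hence $C=5/2$, while $\overline C=3$.

\subsubsection{Many pairs}

\begin{cor}\label{cor:half}
If every layer is a pair or is nested, then $\overline C/2\le C\le\overline C$. For every $L\ge2$ there is such a network with $\overline C=2$ and $C=1+1/L$.
\end{cor}

\begin{proof}
The inequality $C\le\overline C$ follows from \eqref{eq:cstar}. For the other one, let $g_\ell(T)$ be the least weight of a path without $*$ from $(\ell,T)$ to $(L,\{D\})$, with $g_L(\emptyset)=\infty$. Then $g_\ell(\emptyset)\ge g_0(\emptyset)=\overline C$. Intersecting two cuts shows that
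\[
c_\ell(T\cap T',U\cap U')\le c_\ell(T,U)+c_\ell(T',U')
\]
for $T,T'\in\cT_{\ell-1}$ and $U,U'\in\cT_\ell$. So at every pair,
\begin{equation}
g_\ell(\{A\})+g_\ell(\{B\})\ge g_\ell(\emptyset)\ge\overline C.\label{eq:sub}
\end{equation}
Take $R=\overline C/2$. We claim that $d_\ell(T)=(R-g_\ell(T))^+$ for all $T\in\cT_\ell$. This is true for $\ell=L$. If it is true for $\ell$ and $\cN_\ell$ is a pair, then by \eqref{eq:sub} one singleton has demand zero. So $d_\ell(*)$ equals the demand of the other singleton. As $c_\ell(T,i)$ is nondecreasing in $i$, the label $*$ can be dropped from \eqref{eq:rec1}. For either kind of layer the claim for $\ell-1$ now follows from \eqref{eq:rec1}. Hence $d_0(\emptyset)=0$ and $C\ge\overline C/2$.

For the example, take $L-1$ pairs and no interior relays. Two scalars $\xi,\eta$ enter each stage. In the first stage $S$ sends both. In later stages, $A$ sends $\xi$ and $B$ sends $\eta$. The pair at the end of stage $\ell<L$ receives
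\[
y_A=(\eta,\ \xi+z_\ell),\qquad y_B=(\eta,\ z_\ell),
\]
and in the last stage $D$ receives $(\xi,\eta)$. Thus each relay can clean only $\eta$, and together they can clean $(\xi,\eta)$. A step from $\emptyset$ to a whole layer has weight $2$. A step from $\emptyset$ to a singleton of a pair has weight $1$, and so has a step from such a singleton to a whole layer. Hence $\overline C=2$.

Let $R=1+\varepsilon$ with $0\le\varepsilon\le1$. At the last pair, $d_{L-1}(*)=2\varepsilon$. Going backwards, as long as $d_\ell(*)\le1$, the recursion gives $d_{\ell-1}(\emptyset)=0$ and $d_{\ell-1}(\cN_{\ell-1})=R$. For $\ell\ge2$ it also gives
\[
d_{\ell-1}(\{A\})=\varepsilon,\qquad d_{\ell-1}(\{B\})=d_\ell(*).
\]
If instead $d_\ell(*)>1$, then $d_{\ell-1}(\emptyset)>0$. So the demand of $*$ grows by $\varepsilon$ at each pair, and $d_0(\emptyset)=0$ exactly when $L\varepsilon\le1$.
\end{proof}

Tree weights are integers, so in this example every optimal tree has at least $L$ leaves. No bounded number of branchings suffices in Theorem~\ref{thm:main}.

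\subsubsection{A layer with three relays}

\begin{thm}\label{thm:three}
There is a binary chain network with $L=2$ and $|\cN_1|=3$ in which only two relays are disturbed, and whose capacity is strictly larger than the supremum of the rates of linear codes of all lengths.
\end{thm}

The proof uses a butterfly construction of the kind used in \cite{ktw,fc}. Call two bits per use a \emph{unit}. We need the network of Dougherty, Freiling and Zeger \cite{dfz} in multiple-unicast form. The conversion to this form preserves solvability \cite{dz} and asymptotic linear achievability \cite{wle}.

\begin{fact}[\cite{dfz,dz,wle}]\label{fact:dfz}
There are $\lambda<1$ and an acyclic wired network with unit links and $k$ unicast sessions with the following properties. A nonlinear code delivers one unit in every session without error. No binary linear code, of any length, delivers more than $\lambda$ units in every session.
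\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The source sends $s$ and $s'$, and the disturbing node sends $z$. Each of these consists of $k$ units. The three relays receive $z$, $s+z$ and $s'$. The second stage contains the network of Fact~\ref{fact:dfz} and the following nodes for $i=1,\dots,k$. Every node receives its incoming signals in separate coordinates.
\begin{itemize}
\item Relay 1 transmits a unit $\zeta_i$. A node that hears $\zeta_i$ and $k$ units from relay 3 transmits a unit $\sigma_i$, which is the input of session $i$.
\item A node that hears $\sigma_i$ and $k$ units from relay 2 sends a unit $u_i$ to $D$.
\item A node that hears $\zeta_i$ and a unit from the terminal of session $i$ sends a unit $v_i$ to $D$.
\end{itemize}
Take $\zeta_i=z_i$ and $\sigma_i=z_i+s_i'$, and deliver each $\sigma_i$ by the nonlinear code. The last nodes can then send $u_i=s_i+s_i'$ and $v_i=s_i'$. So the capacity is $2k$ units.

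Now take a linear code with error probability below $1/2$, in which a unit link carries $h$ bits in all. Let the message have $2kh-\Delta$ bits. All signals below are taken over the whole block. By linearity, two messages have either identical output distributions or disjoint sets of outputs, and the former would force error probability at least $1/2$. Hence the message is a linear function of $(u,v)$. Regard $(z,s,s')$ as free variables. We obtain a space $U$ of functionals of $(u,v)$, of dimension $2kh-\Delta$, whose nonzero members are nonzero functions of $(s,s')$ alone.

Let $U_u$, $U_v$ and $U_i$ be the subspaces of $U$ that involve only $u$, only $v$ and only $v_i$. Their dimensions are at least $kh-\Delta$, $kh-\Delta$ and $h-\Delta$. The members of $U$ that vanish when $s'=0$ form a space of dimension at most $kh$. This space contains $U_v$, because $v$ does not depend on $s$. Since $U_u\cap U_v=\{0\}$, it meets $U_u$ in dimension at most $\Delta$. So for $s'=0$, the space $U_u$ has rank at least $kh-2\Delta$ as a family of functions of $s$. If moreover $s=z$, then relay 2 receives zero and $u$ is a function of $\sigma$. As $\sigma$ does not depend on $s$, the map $z\mapsto\sigma$ has rank at least $kh-2\Delta$ when $s'=0$.

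Fix $i$. When $s'=0$ we have $\sigma_i=G\zeta_i$ for some matrix $G$. Hence the $kh$ bits $(\zeta_i,(\sigma_j)_{j\ne i})$ then satisfy at most $2\Delta$ independent linear relations. Every $\varphi\in U_i$ can be written, linearly in $\varphi$, as
\[
\varphi(v_i)=\psi(\zeta_i)+\sum_j\varphi_j(\sigma_j),
\]
where the terminal of session $i$ can compute the sum over $j$ for all values of $\sigma$. This expression vanishes when $s'=0$, so $(\psi+\varphi_iG,(\varphi_j)_{j\ne i})$ is one of the relations above. It is therefore the zero relation on a subspace of $U_i$ of dimension at least $h-3\Delta$. On this subspace $\varphi_j=0$ for $j\ne i$. The map $\varphi\mapsto\varphi_i$ is injective there, since $\varphi_i=0$ forces $\psi=0$.

Thus each terminal computes $h-3\Delta$ independent functionals of its own input $\sigma_i$, whatever the other inputs are. Restrict each $\sigma_i$ to a complement of the common kernel of these functionals. This gives a linear code of rate $1-3\Delta/h$ units for all sessions. By Fact~\ref{fact:dfz}, $\Delta/h\ge(1-\lambda)/3$. So linear codes achieve at most $2k-(1-\lambda)/3$ units.
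\end{proof}

\begin{rem}
Independence of the disturbing signals was used only in Lemma~\ref{lem:one}(a). If one disturbing signal reaches several layers, each a pair or nested, then our code still achieves every rate below $C^*$. The converse does not cover that case, because a relay may learn about its own disturbance from an earlier layer.
\end{rem}

\end{document}
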